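# Sharp Capacity Bounds for the Multiple Access Channel with Correlated States, Cribbing Encoders and an Informed Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user discrete memoryless multiple-access channel in which each encoder knows one of two correlated states non-causally and cribs the other encoder strictly causally. We ask how much the encoders gain by using their *future* states to correlate their *present* inputs. The benchmark is the separation region, in which they first exchange descriptions of the states and then signal conditionally independently. When the receiver knows the states, this region is achievable and contains two thirds of the capacity region. If the input alphabets also have equal size, it misses the sum capacity by at most Wyner's common information of the states minus their mutual information. Both constants are best possible, the additive one for every state distribution, and the extremal examples need no state knowledge at the receiver. Finally, we exhibit channels, without any secrecy constraint, on which oblivious transfer between the encoders increases the sum rate.

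## I. Introduction

The study of channels with state goes back to Shannon [1] for causal and to Gel'fand and Pinsker [2] for non-causal knowledge at the transmitter. Willems and van der Meulen [3] introduced the multiple-access channel (MAC) with cribbing encoders. Bross and Lapidoth [4] combined the two subjects for one informed, cribbing encoder. Zamanighomi, Emadi, Shirani Chaharsooghi and Aref [5] let both encoders crib and gave them correlated non-causal states. They derived inner bounds for two scenarios: arbitrary correlation, and a common part with independent private parts.

Several neighbouring problems with a receiver that knows the states have been solved. Permuter, Shamai and Somekh-Baruch [6] treated conferencing encoders. Kolte, Özgür and Permuter [7] treated two-sided cribbing with causal states. Gattegno, Permuter, Shamai and Özgür [8], the closest work to ours, treated one-sided cribbing with non-causal states. Their formula contains the information constraint of Gossner, Hernández and Neyman [9]. In all three problems separation is optimal for every state distribution: the inputs may be taken independent given the current states and the exchanged descriptions.

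The model of [5] offers something that these problems lack. The future states are correlated, and the encoders may have to disclose them to each other anyway. Sending them uncoded discloses them and correlates the present inputs at once. Uncoded sources are known to help in joint source–channel coding [10], [11]. Here, however, the messages are independent and nobody is asked to reproduce a source.

In this paper, we determine the largest possible value of this effect for an informed receiver. For each state distribution, the largest sum-rate gain over separation, among channels with input alphabets of equal size, is Wyner's common information [12] minus the mutual information. It vanishes in the second scenario of [5], and it is positive whenever no common part makes the states conditionally independent. The largest multiplicative gain over all states and channels is $3/2$. Here "largest" means supremum. We also show that the gain can be collected by oblivious transfer.

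Section II gives the model, and Section III proves the bounds and their sharpness. Section IV treats oblivious transfer, and Section V concludes.

## II. Channel Model

Alphabets are finite, $|\mathcal X_k|\ge2$, logarithms are binary, and $h$ is the binary entropy. We write $S=(S_1,S_2)$, $X=(X_1,X_2)$, $\bar k=3-k$ and $H_k=H(S_k|S_{\bar k})$. Distances between distributions are in total variation. The largest sum rate in a region is denoted by $\sigma(\cdot)$. The states are i.i.d. with law $P_S$, and the channel $P_{Y|XS}$ is memoryless.

**Encoding and decoding:** The messages $W_1,W_2$ are uniform and independent of each other and of the states. As in [5],
$$X_{k,i}=f_{k,i}(W_k,S_k^n,X_{\bar k}^{i-1}).$$
Let $\mathcal C$ be the capacity region, under average error, when the decoder sees $Y^n$. Let $\mathcal C^+\supseteq\mathcal C$ be the region when it sees $(Y^n,S^n)$.

**The separation region:** In a *conversation*, party $k$ holds $S_k$ and independent private randomness. The parties alternate finitely many messages, with transcript $U$, and party $k$ then outputs $X_k$. The joint law has the form $P_S(s)\alpha(u,s_1,x_1)\beta(u,s_2,x_2)$, so
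$$X_1-(U,S_1)-(U,S_2)-X_2. \tag{1}$$
Put
$$c_k=H(X_k|U,S_k)-I(U;S_k|S_{\bar k})=H(X_k,S_k|U,S_{\bar k})-H_k. \tag{2}$$
The separation region $\mathcal R$ is the closure of the set of nonnegative pairs that satisfy, for some conversation,
$$R_1\le c_1,\qquad R_2\le c_2,\qquad R_1+R_2\le I(X;Y|S). \tag{3}$$

Conversations can be mixed by announcing a coin. This averages the $c_k$, and $I(X;Y|S)$ is at least the average. The *free* conversation has no messages and independent uniform outputs, so $c_k=\log|\mathcal X_k|\ge1$. Mixing it in with weight $2\epsilon$ turns $c_k\ge R_k-\epsilon$ into $c_k>(1-2\epsilon)R_k$. Hence a nonnegative pair that satisfies (3) up to every $\epsilon>0$ lies in $\mathcal R$. Likewise, in proving achievability we may take (3) to be strict.

**Measuring the correlation:** Let $\mathcal T$ be the set of pairs $\delta=(\delta_1,\delta_2)$ such that
$$\delta_k\ge I(S_k;Q|S_{\bar k}),\quad k=1,2,$$
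for some $Q$ with $S_1-Q-S_2$. This is a planar section of the region of tension of Prabhakaran and Prabhakaran [13]. By [13, eq. (2) and Thms. 2.1, 2.3, 2.4], it is closed and convex, and
$$\Delta:=\min_{\delta\in\mathcal T}(\delta_1+\delta_2)=C_{\rm Wyner}(S_1;S_2)-I(S_1;S_2).$$
Moreover, $\Delta=0$ exactly when the states are independent given a variable that each of them determines.

## III. Main Result

The first theorem bounds the loss of separation. The second shows that the bounds cannot be improved.

**Theorem 1.** *For every state distribution and every channel:*

*(a) $\mathcal R\subseteq\mathcal C^+$.*

*(b) If $\delta\in\mathcal T$, $R\in\mathcal C^+$ and $R\ge\delta$ coordinatewise, then $R-\delta\in\mathcal R$. If $|\mathcal X_1|=|\mathcal X_2|$, then $\sigma(\mathcal C^+)\le\sigma(\mathcal R)+\Delta$.*

*(c) $\frac23\,\mathcal C^+\subseteq\mathcal R$.*

**Remark 1.** Both inner bounds of [5] lie in $\mathcal R$. With any common state counted in both $S_1$ and $S_2$, their $U$ has $I(U;S_k|S_{\bar k})=0$. Their individual bounds are at most $H(X_k|U,S_k)$, and their sum bounds are at most $I(X;Y|S)$.

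**Theorem 2.** *(a) Fix any state distribution. If $\delta\ge0$ and $\delta\notin\mathcal T$, then some channel has a pair $R\in\mathcal C$ with $R\ge\delta$ and $R-\delta\notin\mathcal R$. Over channels with $|\mathcal X_1|=|\mathcal X_2|$,*
$$\sup\,[\sigma(\mathcal C)-\sigma(\mathcal R)]=\sup\,[\sigma(\mathcal C^+)-\sigma(\mathcal R)]=\Delta .$$

*(b) Over all state distributions and channels with positive denominators,*
$$\inf\frac{\sigma(\mathcal R)}{\sigma(\mathcal C)}=\inf\frac{\sigma(\mathcal R)}{\sigma(\mathcal C^+)}=\frac23 .$$

**Remark 2.** Thus $\mathcal C^+=\mathcal R$ for all channels if and only if $\Delta=0$. The gain is not controlled by mutual information. Let $S$ be uniform on the pairs of vectors in $\mathbb F_2^d$ with inner product $1$. Then $I(S_1;S_2)<1$ and $H_k=d-1$. By linear algebra, a product set of such pairs has at most $2^{d-1}$ elements, so $\Delta=d-1$.

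### Proof of Theorem 1

For (a) we use two results of Yassaee, Gohari and Aref [14].

**Lemma 1** ([14, Thm. 1], achievability with unlimited common randomness). *Fix an $r$-message conversation and $\eta>0$. There are $r$-message protocols on $(S_1^n,S_2^n)$, with fixed message lengths and deterministic given an independent shared seed, with the following properties. Party $k$ sends at most $n(I(U;S_k|S_{\bar k})+\eta)$ bits and outputs $\hat U_k^n$. The law of $(S^n,\hat U_1^n,\hat U_2^n)$ is within $o(1)$ of the i.i.d. law of $(S^n,U^n,U^n)$.*

**Lemma 2.** *Let $(T^n,V^n)$ be i.i.d., and let $\phi$ be a uniformly random map from $\mathcal V^n$ to a set of at most $2^{n(H(V|T)-\eta)}$ labels. To embed a label $j$, draw $V^n$ given $T^n$ conditionally on $\phi(V^n)=j$. Uniformly in $j$, this is possible with probability $1-o(1)$, and the resulting law of $(T^n,V^n)$, averaged over $\phi$, is within $o(1)$ of the i.i.d. law.*

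*Proof.* By [14, Thm. 3], $(\phi,T^n,\phi(V^n))$ is within $o(1)$ of $(\phi,T^n,J)$ with $J$ independent and uniform. Apply the embedding to both triples. The first yields exactly the i.i.d. law. By symmetry of the labels, the law obtained from the second does not depend on the value of $J$. ∎

Fix an $r$-message conversation for which (3) is strict. Choose $\gamma$ and $\eta>0$ with $R_k+3\eta<c_k$ and $R_1+R_2<\gamma<I(X;Y|S)-\eta$. We use $B$ blocks of length $n$. Block $b\le B-r-1$ has a fresh message pair $W^{(b)}$, and the later pairs are constants.

**Codebook generation:** For each block $b\ge r+2$ and each message pair $w$, draw an independent entry $\Omega_b(w)$. It contains a seed for Lemma 1. For each $k$, it also contains a map $\phi_k$ and sampling randomness for Lemma 2, with $T=(U,S_k)$ and $V=X_k$.

**Encoding:** The states of block $b$ are processed with the entry $\Omega_b(W^{(b-r-1)})$. The protocol of Lemma 1 is run on them in advance, its $j$th message travelling in block $b-r-1+j$.

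The payload $J_k^{(b)}$ of encoder $k$ consists of $W_k^{(b)}$ and its protocol messages due in block $b$. For large $n$ it has at most $n(H(X_k|U,S_k)-\eta)$ bits. In blocks $1,\dots,r+1$ it is sent through a fixed injection. In later blocks it is embedded in $X_k^n$ by Lemma 2, and the other encoder reads it by applying $\phi_k$.

**Decoding:** The receiver works backwards. At block $b$ it knows all states and all messages from block $b-r$ on. It can therefore compute the payload pair $j$ of that block. For each $w$ it computes the inputs $x^n(w)$ that $\Omega_b(w)$ would produce from $j$ and the states $s^n$ of the block. Let $\tilde P(y^n|s^n,j)$ be the output law averaged over a random entry. The receiver declares $W^{(b-r-1)}$ to be the unique $w$ with
$$\prod_iP(y_i|x_i(w),s_i)\ge2^{n\gamma}\tilde P(y^n|s^n,j).$$

**Error probability analysis:** Consider the system in which all payloads are delivered correctly and the decoder is given the true later messages. It agrees with the real system until the first error.

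In this system the payloads of block $b$ are independent of that block's states, its entries, and $W^{(b-r-1)}$. Condition on their value $j$. By Lemmas 1 and 2 and (1), the embeddings succeed with probability $1-o(1)$, and $(S^n,X^n,Y^n)$ is within $o(1)$ of i.i.d.

Under the i.i.d. law, with probability $1-o(1)$,
$$\prod_iP(Y_i|X_i,S_i)\ge2^{n(\gamma+\eta)}\prod_iP(Y_i|S_i)\ge 2^{n\gamma}\tilde P(Y^n|S^n,j).$$
The first step is the law of large numbers and the second is Markov's inequality. So the true $w$ passes. A wrong $x^n(w)$ is independent of $Y^n$ given $(s^n,j)$, so it passes with probability at most $2^{-n\gamma}$. Letting $n\to\infty$ and then $B\to\infty$ proves (a).

**Additive bound:** Take a code for the informed receiver, and put $\epsilon=1/n+P_e(R_1+R_2)$. Fano's inequality gives
$$n(R_k-\epsilon)\le H(X^n|S^n,W_{\bar k}),\qquad n(R_1+R_2-\epsilon)\le\sum_iI(X_i;Y_i|S_i). \tag{4}$$
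Generate $Q^n$ memorylessly from $S^n$. Since $X_{2,i}$ is a function of $(W_2,S_2^n,X^{i-1})$,
$$\begin{aligned}n[R_1-\epsilon+H(S_1|S_2,Q)]&\le H(X^n,S_1^n|W_2,S_2^n,Q^n)\\&=\sum_iH(X_{1,i},S_{1,i}|X^{i-1},S_1^{i-1},W_2,S_2^n,Q^n).\end{aligned}\tag{5}$$
The same holds with the users exchanged.

Suppose $S_1-Q-S_2$, and set $U_i=(S^{i-1},Q_{i+1}^n,X^{i-1})$. Then $(S_i,U_i,X_i)$ has the law of the following conversation. Party 1 draws and announces $(S^{i-1},Q_{i+1}^n)$. Party $k$ places its own state at position $i$, privately draws $W_k$, and privately draws $S_{k,i+1}^n$ from $P_{S_k|Q}$. The parties run the code, announce their first $i-1$ inputs, and output the $i$th.

Mix these conversations uniformly over $i$. By (2), (4) and (5),
$$c_k\ge R_k-I(S_k;Q|S_{\bar k})-\epsilon,\qquad I(X;Y|S)\ge R_1+R_2-\epsilon.$$
This proves the first claim of (b).

For the second, let $\ell=\log|\mathcal X_1|=\log|\mathcal X_2|$. By (4), every $R\in\mathcal C^+$ has $R_k\le\ell$. It remains to treat the case $g=\max_k(\delta_k-R_k)>0$, attained, say, at $k=1$. Mix in the free conversation with weight $t=g/(\ell+g)$. Up to $\epsilon$, both $c_k$ become nonnegative and remain at least $R_k-\delta_k$. The bound on $I(X;Y|S)$ drops by
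$$t(R_1+R_2)\le R_1+t\ell\le R_1+g=\delta_1 .$$
Hence $\sigma(\mathcal R)\ge R_1+R_2-\delta_1-\delta_2$.

**Multiplicative bound:** Now take $U_i=(S_1^{i-1},S_{2,i+1}^n,X^{i-1})$, as in Kaspi's converse [15]. This is again a conversation. Party 1 draws and announces $(S_1^{i-1},S_{2,i+1}^n)$, each party draws its missing states from the conditional law, and they run the code as before.

Mix over $i$. Inequality (5) with constant $Q$ gives $c_1\ge R_1-\epsilon$. For the other user,
$$\begin{aligned}n(c_2+H_2)&\ge\sum_iH(S_{2,i}|U_i,S_{1,i})\ge H(S_2^n|X^n,W_1,S_1^n)\\&=H(X^n,S_2^n|W_1,S_1^n)-H(X^n|W_1,S_1^n)\\&\ge n(H_2+R_2-\epsilon-\log|\mathcal X_2|).\end{aligned}$$
Mix this conversation, its mirror image and the free conversation with equal weights. The alphabet terms cancel, leaving $c_k\ge\frac23(R_k-\epsilon)$ and $I(X;Y|S)\ge\frac23(R_1+R_2-\epsilon)$. This proves (c). ∎

### Proof of Theorem 2

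By Theorem 1 it suffices to construct examples for $\mathcal C$. Our channels transmit only when the inputs pass a test, a device used for nonlocal games in [16].

**Test channels:** Let both states take values in one alphabet $\mathcal S$. Given $\Gamma\subseteq\mathcal A\times\mathcal A$ and an integer $L$, let
$$X_k=(E_k,A_k,D_k)\in\mathcal S\times\mathcal A\times\{0,1\}^L,$$
$$Y=\begin{cases}X&\text{if }E_1=S_2,\ E_2=S_1,\ (A_1,A_2)\in\Gamma,\\ \perp&\text{otherwise.}\end{cases}$$
Put $\ell=\log|\mathcal X_k|$ and $t=\Pr\{Y=\perp\}$. For every input law,
$$I(X;Y|S)\le1+2\ell(1-t). \tag{6}$$
For a conversation with $t\le1/2$,
$$c_k\le L-H_k+H(A_k|U,S)+f(t),\qquad f(t)=2h(t)+2t\log|\mathcal S|. \tag{7}$$
Indeed, $c_1+H_1=H(S_1|U,S_2)+H(X_1|U,S)$. The first term is at most $H(S_1|E_2)$ by (1). The second is at most $H(E_1|S_2)+H(A_1|U,S)+L$. Fano's inequality then gives (7).

The next lemma is the coding scheme that uses future states. Unlike (7), it conditions $A_k$ only on the *other* encoder's state.

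**Lemma 3.** *Let $L>\max_kH_k$. Suppose that a conversation on $m$ i.i.d. state pairs has outputs $A_k^m\in\mathcal A^m$, and that the expected fraction of output pairs outside $\Gamma$ is $\varepsilon$. Then the pair*
$$R_k=L-H_k+\tfrac1mH(A_k^m|U,S_{\bar k}^m)-2\varepsilon\ell,\qquad k=1,2,$$
*lies in $\mathcal C$ whenever it is nonnegative.*

*Proof.* Treat $\mathbf S_k=S_k^m$ and $\mathbf A_k=A_k^m$ as single letters, and use blocks of $n$ such letters. Let the conversation have $r$ messages. The states of block $b$ pass through four stages.

1. In blocks $b-r-2,\dots,b-3$, the encoders run the protocol of Lemma 1 on them through the $D$ components.
2. In block $b-2$, encoder $k$ sends $\mathbf A_k^n$ in its $A$ component. It draws this sequence by Lemma 2, embedding $n[H(\mathbf A_k|U,\mathbf S_k)-\eta]^+$ message bits.
3. In block $b-1$, it sends in $D_k$ a Slepian–Wolf bin index of $\mathbf S_k^n$, of rate $H(\mathbf S_k|U,\mathbf A_k,\mathbf S_{\bar k})+\eta$.
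4. In block $b$, each encoder sends its estimate of the other's states in its $E$ component.

By Lemmas 1 and 2 the sequences involved are within $o(1)$ of i.i.d. The estimates are therefore correct with probability $1-o(1)$. Per letter, stages 1 and 3 occupy
$$mH_k-I(\mathbf A_k;\mathbf S_k|U,\mathbf S_{\bar k})+2\eta$$
bits of $D_k$, which is less than $mL$ for small $\eta$. Fill the rest with message bits. By (1), encoder $k$ then sends at least $m(L-H_k)+H(\mathbf A_k|U,\mathbf S_{\bar k})-3\eta$ message bits per letter.

Let $n'$ be the total number of channel uses, with enough blocks that the first and last $r+2$ are negligible. Let $\Omega$ collect the randomness of the construction. The messages are determined by $(X^{n'},\Omega)$ with probability $1-o(1)$, and the expected fraction of erasures is at most $\varepsilon+o(1)$. Hence
$$H(W_1,W_2|Y^{n'},\Omega)\le o(n')+H(X^{n'}|Y^{n'})\le n'(2\varepsilon\ell+o(1)).$$
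Fix a value of $\Omega$ for which this bound holds. The whole scheme is now one use of an ordinary MAC from $(W_1,W_2)$ to $Y^{n'}$. An outer code achieves the rates $I(W_k;Y^{n'})/n'$. Let $\eta\to0$. ∎

**Sharpness of the additive bound:** Fix $\lambda_1,\lambda_2>0$ with sum $1$. Let $F(P)$ be the maximum of $\sum_k\lambda_kH(S_k|Q)$ over $S\sim P$ and $S_1-Q-S_2$. With $\bar H=\sum_k\lambda_kH_k$,
$$\Delta_\lambda:=\min_{\delta\in\mathcal T}\lambda\cdot\delta=\bar H-F(P_S).$$
Carathéodory's theorem bounds the alphabet of $Q$, so $F$ is upper semicontinuous by compactness. Given $\eta>0$, choose $\tau\in(0,1)$ such that $F\le F(P_S)+\eta$ within distance $2\tau$ of $P_S$.

Let $m\to\infty$, and take
$$L=m^3,\qquad N=\lceil2^{m(F(P_S)+\eta)}\rceil,\qquad\mathcal A=\mathcal S^m\sqcup\{1,\dots,N\}.$$
Let $\Gamma$ consist of all pairs of integers and all pairs of sequences whose joint type is within $\tau$ of $P_S$. Note that $\log|\mathcal A|=O(m)$.

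Apply Lemma 3 to the conversation without messages in which $A_{k,1}=S_k^m$ and $A_{k,2},\dots,A_{k,m}$ are independent uniform integers. Here $\varepsilon$ is exponentially small in $m$. Thus $\mathcal C$ contains a pair with
$$R_k=L+\log N-F(P_S)-\eta-o(1). \tag{8}$$

Next take any pair satisfying (3) with $\lambda\cdot R\ge L-\bar H$. Since $R_k\le\ell=L+O(m)$, both rates are at least $L-O(m)$. By (6), $t=O(m^{-2})$.

Let $M_k$ indicate whether $A_k$ is a sequence, and put $V=(U,S,M_1,M_2)$. The variables $A_1,A_2$ are independent given $(U,S)$, and hence also given $V$. As $\Pr\{M_1\ne M_2\}\le t$,
$$H(A_k|U,S)=H(M_k|U,S,M_{\bar k})+H(A_k|V)\le h(t)+H(A_k|V).$$
Call $v$ *good* if $\Pr\{(A_1,A_2)\notin\Gamma\,|\,V=v\}\le\tau$. The other values have total probability at most $t/\tau$. We claim that every good $v$ satisfies
$$\sum_k\lambda_kH(A_k|V=v)\le\log N.$$

A good $v$ has $M_1=M_2$, and the claim is clear for integers. For sequences, condition on $V=v$ and pick a uniform coordinate $j$. Let $Q$ consist of $j$ and the first $j-1$ coordinates of both sequences. The two $j$th coordinates are independent given $Q$. Their law is the expected joint type, which is within $2\tau$ of $P_S$. By independence and the chain rule, the weighted entropy is at most $m(F(P_S)+\eta)\le\log N$.

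It follows that $\sum_k\lambda_kH(A_k|U,S)\le\log N+o(1)$. By (7), every $R\in\mathcal R$ has
$$\lambda\cdot R\le L-\bar H+\log N+o(1). \tag{9}$$
The pair (8) exceeds (9) by $\Delta_\lambda-\eta-o(1)$ in direction $\lambda$. Equal weights give the statement on sum rates.

If $\delta\notin\mathcal T$, a separating line gives $\lambda\ge0$ with $\lambda\cdot\delta<\Delta_\lambda$. Since $\mathcal T\subseteq\mathbb R_+^2$, we may perturb $\lambda$ to be strictly positive. For small $\eta$ and large $m$, the pair (8) then has $R\ge\delta$ and $R-\delta\notin\mathcal R$. This proves (a).

**Sharpness of the multiplicative bound:** Let $q\to\infty$ through primes. Put $\mathcal V=\mathbb F_q^{\,q}$ and $\mu=\log|\mathcal V|$, so that $\log q=o(\mu)$.

Let $(Z_1,Z_2)$ be uniform on the pairs in $\mathcal V^2$ with inner product $1$. Let $G_1,G_2:\mathcal V\to\mathbb F_q$ be uniformly random functions, independent of each other and of $(Z_1,Z_2)$. The states are $S_k=(Z_k,G_k)$, and the inputs are $X_k=(E_k,A_k,D_k)\in\mathbb F_q\times\mathcal V\times\mathbb F_q$. The output is $(D_1,D_2)$ if
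$$E_1=G_1(Z_2),\qquad E_2=G_2(Z_1),\qquad\langle A_1,A_2\rangle=1,$$
and it is $\perp$ otherwise.

Sending $A_{k,i}=Z_{k,i+1}$ lets the encoders pass all tests except at the first and last times. Hence $\sigma(\mathcal C)\ge2\log q$.

Now take a conversation with $c_1,c_2\ge0$. Put $p=\Pr\{Y\ne\perp\}$ and $I_k=I(U;S_k|S_{\bar k})$. Then $I_k\le\log|\mathcal X_k|\le2\mu$. We show that, uniformly over such conversations,
$$I_k\ge p\mu-o(\mu),\qquad H(A_1,A_2|U,S)\le(2-p)\mu+o(\mu). \tag{10}$$

For the first bound, let $T=(U,Z_2)$ and let $\pi_T$ be the law of $Z_1$ given $T$. By the product form of a conversation, $Z_1$ is independent of $(G_2,E_2)$ given $T$. Also,
$$I(G_2;T)\le I(G_2;U|Z_2,S_1)\le I_2\le2\mu.$$
Call $z$ *light* if $\pi_T(z)\le\mu^{-2}$, and define
$$\Phi(T,g)=\mu^2\max_{a\in\mathbb F_q}\sum_{z\text{ light}}\pi_T(z)\,\mathbf 1\{g(z)=a\}.$$
Since $2^x\le1+x$ on $[0,1]$, a uniform $g$ independent of $T$ has $\mathbb E\,2^{\Phi}\le q\,e^{\mu^2/q}$. The variational formula for relative entropy gives
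$$\Pr\{Y\ne\perp,\ Z_1\text{ light}\}\le\frac{\mathbb E\,\Phi(T,G_2)}{\mu^2}\le\frac{2\mu+\log q}{\mu^2}+\frac{\log e}{q}=o(1).$$
At most $\mu^2$ points are not light, so
$$H(Z_1|T)\le1+2\log\mu+(1-p+o(1))\mu.$$
Finally, $I_1\ge H(Z_1|Z_2)-H(Z_1|T)$ and $H(Z_1|Z_2)=\mu-\log q$. The case $k=2$ is symmetric.

For the second bound, condition on $(U,S)$. Then $A_1,A_2$ are independent, with laws $a,b$. Let $p'$ be the conditional probability that $\langle A_1,A_2\rangle=1$. Expansion in additive characters (Lindsey's lemma) gives, for nonnegative functions $u,v$ on $\mathcal V$,
$$\sum_{\langle x,y\rangle=1}u(x)v(y)\le\frac{\|u\|_1\|v\|_1}{q}+2^{\mu/2}\|u\|_2\|v\|_2 .$$
Let $\kappa=\lceil2\mu\rceil$. For $0\le j<\kappa$, let $a_j$ be the restriction of $a$ to $\{2^{-j-1}<a\le2^{-j}\}$, and let $a_\kappa$ be the remainder. Then $\|a_j\|_2\le2^{-j/2}$. Split $b$ likewise.

The pieces $(a_j,b_{j'})$ with $j+j'\ge\mu+6\log\mu$ contribute at most $1/q+(\kappa+1)^2\mu^{-3}=o(1)$ to $p'$. For large $q$, every point of the other pieces has $a(x)b(y)>2^{-\mu}/(4\mu^6)$. Thus at most $4\mu^62^\mu$ points carry probability at least $p'-o(1)$. The conditional entropy is therefore at most $(2-p')\mu+o(\mu)$. Averaging, with $\mathbb E p'\ge p$, completes the proof of (10).

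By (1) and (10),
$$0\le c_1+c_2=H(X|U,S)-I_1-I_2\le(2-3p)\mu+o(\mu).$$
Hence $p\le\frac23+o(1)$. As $I(X;Y|S)\le1+2p\log q$, we obtain $\sigma(\mathcal R)\le(\frac23+o(1))\,2\log q$. This proves (b). ∎

## IV. Oblivious-Transfer Channel

The relation $\Gamma$ in Theorem 2(a) was tailored to the states. We now fix one relation and let the encoders convert their correlation to fit it. Let $\mathcal A=\{0,1\}^2$, and let $\Gamma$ accept $A_1=(v_0,v_1)$ and $A_2=(j,v)$ when $v=v_j$. As a bipartite graph, $\Gamma$ is a cycle of length 8. A random oblivious transfer (OT) is a uniform edge of $\Gamma$ about which each party knows only its own endpoint.

Call $\theta\in[0,1]$ an *OT rate* of the states if, for arbitrarily large $m$, some conversation on $m$ state pairs has $\nu=\lfloor\theta m\rfloor$ output pairs with two properties. The expected number of pairs outside $\Gamma$ is $o(m)$, and
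$$H(A_k^\nu|U,S_{\bar k}^m)\ge\nu-o(m),\qquad k=1,2.$$
Any protocol that generates $\nu$ independent random OTs with statistical security against honest-but-curious parties qualifies. Let $\theta^*$ be the supremum of the OT rates.

**Theorem 3.** *Fix a state distribution, consider the test channel for this $\Gamma$, and let $L\to\infty$. Put $\Lambda=2L-H_1-H_2$.*

*(a) We have $\sigma(\mathcal R)=\Lambda+1+o(1)$, and for large $L$,*
$$\Lambda+1+\theta^*\le\sigma(\mathcal C)\le\sigma(\mathcal C^+)\le\Lambda+1+\min\{1,\Delta\}+o(1).$$

*(b) Consider codes, even for an informed receiver, with sum rate $\Lambda+2-o(1)$, length $n\to\infty$ and error probability $o(1/L)$. The expected fraction of times with $(A_{1,i},A_{2,i})\notin\Gamma$ tends to $0$, and*
$$\frac1n\sum_iH(A_{k,i}|W_{\bar k},S_{\bar k}^n,X^{i-1})\to1,\qquad k=1,2. \tag{11}$$
*Such codes exist only if $I(S_1;S_2)\ge1$.*

*(c) Let $S_1$ consist of $d$ independent uniform bits, and let $S_2$ be obtained by erasing each independently with probability $\rho$. If $\rho\le1/2$, then*
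$$\sigma(\mathcal C)=\Lambda+1+\min\{1,d\rho\}+o(1).$$
*For every $\rho$, $\sigma(\mathcal C)=\Lambda+2+o(1)$ if and only if $d\min\{\rho,1-\rho\}\ge1$.*

*Proof of Theorem 3.* (a) Call an output pair a *star* if $A_1$ is fixed and $A_2$ is uniform on its two neighbours. Taking $U=S$, $E_k=S_{\bar k}$, uniform $D_k$ and a star gives $\sigma(\mathcal R)\ge\Lambda+1$.

Conversely, a sum rate of at least $\Lambda$ forces $t=O(1/L)$ by (6). A product law supported on $\Gamma$ has at most two atoms. Compactness and Markov's inequality therefore give $H(A_1,A_2|U,S)\le1+o(1)$. By (7), $\sigma(\mathcal R)\le\Lambda+1+o(1)$.

For the lower bound on $\sigma(\mathcal C)$, append $m-\nu$ independent stars to the $\nu$ outputs of an OT conversation. The two entropies in Lemma 3 sum to at least $m+\nu-o(m)$. Let $m\to\infty$ with $L$ fixed.

The upper bound with $\Delta$ follows from Theorem 1(b). For the remaining bound, take codes of sum rate at least $\Lambda$ with $\epsilon=o(1)$ in (4). By (4) and (6), their average erasure probability is $t=O(1/L)$. Let $\xi_k$ be the average in (11). The variables conditioned on in (11) determine $X_{\bar k,i}$ and $S_{\bar k,i}$. Inequality (5) with constant $Q$, and Fano's inequality as in (7), give
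$$R_k\le L-H_k+\xi_k+o(1).$$
Every vertex of $\Gamma$ has two neighbours, so $\xi_k\le1+o(1)$. Hence $R_1+R_2\le\Lambda+2+o(1)$.

(b) The last paragraph gives $t\to0$ and forces $\xi_k\to1$. Let $i$ be a uniformly random time, and consider the law of $(A_{1,i},A_{2,i})$ given $(i,X^{i-1})$. By (11), the mean of $H(A_1|A_2)+H(A_2|A_1)$ under this random law is at least $2-o(1)$.

Among laws on $\Gamma$ this sum is at most $2$. Since $\Gamma$ is connected, equality holds only for the uniform law. By compactness, the conditional law tends in probability to the uniform law on $\Gamma$, which has $I(A_1;A_2)=1$.

We finish with the dependence-balance argument of Hekstra and Willems [17]. For $T_k=(W_k,S_k^n)$, the chain rule gives
$$I(T_1;T_2|X^{i-1})\ge I(X_{1,i};X_{2,i}|X^{i-1})+I(T_1;T_2|X^i).$$
Summing over $i$ yields $nI(S_1;S_2)\ge n(1-o(1))$.

(c) We use the standard reduction of OT to erasures [18], [19]. Let $\theta<\min\{1,d\rho,d(1-\rho)\}$. With probability $1-o(1)$, party 2 can choose $\nu$ disjoint pairs of bit positions, each containing exactly one erasure. It chooses them uniformly and announces each pair in random order. For each pair, party 1 outputs the two bits, and party 2 outputs the index and value of the unerased one.

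Given success, the indices are independent and uniform to party 1, by permutation symmetry. The erased bits are independent and uniform to party 2. Hence $\theta^*\ge\min\{1,d\rho,d(1-\rho)\}$. Taking $Q=S_1$ gives $\Delta\le d\rho$, and $I(S_1;S_2)=d(1-\rho)$. Both claims now follow from (a) and (b). ∎

**Remark 3.** Equation (11) is the privacy condition of OT at a typical time. Given all it has seen, neither encoder can predict which of the two admissible symbols the other will send. Privacy is forced here by rate alone, because a predictable symbol tells the cribbing encoder nothing. The quantity $\min\{\rho,1-\rho\}$ in (c) is the OT capacity of the binary erasure source [19].

## V. Conclusion

For the MAC with correlated non-causal states, two cribbing encoders and an informed receiver, the worst-case loss of separation was determined. It is a factor $2/3$ over all states and channels. For given states and input alphabets of equal size, it is $C_{\rm Wyner}(S_1;S_2)-I(S_1;S_2)$ bits of sum rate. On one family of channels, OT was shown to increase the sum rate, and to be asymptotically optimal for erasure states with erasure probability at most $1/2$. We do not have an exact formula for $\mathcal C^+$ on a general channel with $\Delta>0$, or for $\mathcal C$ on a general channel.
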